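# The Bit Complexity of Well-Conditioned Distributed Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits the links of a strongly connected digraph must carry so that its nodes find the minimizer of a sum of smooth, strongly convex functions on $\mathbb R^p$ to relative accuracy $\varepsilon$. Algorithms may be randomized, the topology is known, and silence carries no free information. For every fixed condition number $\kappa>1$, we show that the worst case over digraphs of diameter at most $D$ is
$$\Theta\big(p\,\log(1/\varepsilon)\,\log\log\min\{D,1/\varepsilon\}\big)$$
expected bits per link. The upper bound is attained by a gradient method in which all nodes hold the same iterate and gradient differences are averaged by integer token passing. The lower bound holds for every algorithm and in every dimension, already for the average link of a ring or a path. Since one average costs $O(p\log(1/\varepsilon))$ bits per link, optimization over a multi-hop network is asymptotically more expensive than averaging, however close the fixed $\kappa$ is to one.

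**Keywords:** Distributed optimization, quantized communication, directed graphs, communication complexity.

## 1. Introduction

In many problems of estimation, resource allocation and learning, the $n$ nodes of a network must solve
$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only node $v_i$ knows $f_i$. On digital links, the cost of doing so is the number of transmitted bits.

Many algorithms solve (1) with quantized messages. In Rikos et al. (2023), the authors alternate gradient steps with finite-time quantized averaging over a digraph. For well-conditioned problems, the nodes approach a neighborhood of the solution at a linear rate. In Rikos et al. (2024), the quantizer is refined over time, which removes the error floor. In Wu et al. (2026), the averaging routine is combined with momentum. In Kovalev et al. (2021) and Michelusi et al. (2022), linear convergence is obtained with compressed exchanges between neighbors, at rates that depend on the network.

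Less is known about how many bits are necessary. In Tsitsiklis and Luo (1987), the authors show that two nodes need order $p\log(1/\varepsilon)$ bits, which is the length of the answer. In Magnússon et al. (2020), this is nearly attained in a broadcast model. In Alistarh and Korhonen (2021), the authors show that $O(p\log(1/\varepsilon))$ bits per node suffice when the condition number is bounded and every node is linked to a coordinator. In that setting, optimizing costs no more than announcing the solution.

The purpose of finite-time averaging is to let a multi-hop network behave as if it had such a coordinator. However, exact partial sums become longer along a path, and rounded ones accumulate error. We are not aware of an earlier result that decides whether the coordinator's cost can be attained on every network.

**Main Contributions.** We show that it cannot, and we determine the overhead. Let
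$$\Lambda(D,\varepsilon)=\log\big(2+\min\{\log D,\ \log(1/\varepsilon)\}\big).$$
The following results hold in the model of Section 3, which counts expected bits on a known graph.

- On every strongly connected digraph of diameter $D$, and for $\varepsilon\le 1/(2\kappa)$, our algorithm uses $O\big(p\log(1/\varepsilon)\,[\sqrt\kappa\log(2\kappa)+\Lambda(D,\varepsilon)]\big)$ bits per link (Theorem 1).
- For every fixed $\kappa>1$ and $\varepsilon\le1/16$, every algorithm on a ring or path of $n$ nodes uses $\Omega\big(np\log(1/\varepsilon)\,\Lambda(n,\varepsilon)\big)$ bits in total (Theorem 2). Local computation and the number of rounds are unrestricted.

The bounds match in $p$, $D$ and $\varepsilon$ simultaneously (Corollary 1). We do not claim that the dependence on $\kappa$ is optimal.

The algorithm uses known ingredients. Token splitting and shrinking quantization levels appear in Rikos et al. (2023, 2024). Recursively sampled gradient differences appear in Nguyen et al. (2017), and on a binary-tree schedule in Asi et al. (2021).

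The lower bound is the main new argument. It draws on the accumulation of distortion in a single in-network sum (Yang et al., 2017), on the multiscale accounting of information in Braverman et al. (2020), and on pointer chasing (Nisan and Wigderson, 1993).

## 2. Notation and Background

**Notation.** Logarithms are to base two, and $C$ denotes absolute constants. The Euclidean norm is $\|\cdot\|$. For a random vector, $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$. The length of an interval $c$ is $|c|$.

**Graph Theory.** The network is a digraph $\mathcal G$ with $n\ge2$ nodes and diameter $D$. Its directed edges are called links. In the *bidirectional ring*, consecutive nodes of a cycle are linked in both directions.

**Quantizer.** We use $q_\Delta(y)=\Delta\lfloor y/\Delta\rfloor$ coordinatewise, so $\|q_\Delta(y)-y\|\le\Delta\sqrt p$. Integers are sent in a prefix-free code of logarithmic length (Elias, 1975). By Jensen's inequality, a random $z\in\mathbb Z^p$ then has expected length at most
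$$Cp\log\big(2+\|z\|_{L^2}/\sqrt p\big).\tag{2}$$

**Inexact Accelerated Gradient Descent.** Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$, and let $\kappa=L/\mu>1$. Starting from $y^{[0]}=x^{[0]}$, consider
$$x^{[k+1]}=y^{[k]}-\frac{g^{[k]}}L,\qquad y^{[k+1]}=x^{[k+1]}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big(x^{[k+1]}-x^{[k]}\big).\tag{3}$$
Put $\sigma=(1-\kappa^{-1/2})^{1/2}$. Proposition 4 of Schmidt et al. (2011), together with $\frac\mu2\|x-x^*\|^2\le F(x)-F(x^*)\le\frac L2\|x-x^*\|^2$, gives for arbitrary vectors $g^{[i]}$
$$\|x^{[k]}-x^*\|\le\sqrt{2\kappa}\,\sigma^k\|x^{[0]}-x^*\|+\frac2\mu\sum_{i=0}^{k-1}\sigma^{k-1-i}\|g^{[i]}-\nabla F(y^{[i]})\|.\tag{4}$$

**Anti-Concentration.** Let $\mathcal Q(Y,l)=\sup_y\Pr(y\le Y\le y+l)$. For independent real random variables $Y_a$ and $0<l\le l'$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
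$$\mathcal Q\Big(\sum_aY_a,\ l'\Big)\le C\,\frac{l'}{l}\Big(\sum_a\big(1-\mathcal Q(Y_a,l)\big)\Big)^{-1/2}.\tag{5}$$

**Entropy.** We write $H$ for entropy and $I$ for mutual information. We use the chain rule, Fano's inequality, and the fact that entropy is at most the expected length of a prefix-free description. We also use Gibbs' inequality: if the probability mass function $Q$ is determined by $\mathcal F$, then $\mathbb E\log(1/Q(Y))\ge H(Y\mid\mathcal F)$.

## 3. Problem Formulation

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le\mu R$.

Assumption 2 implies that the minimizer $x^*$ of (1) has norm at most $R$. We write $\kappa=L/\mu$ and $b=\log(1/\varepsilon)$.

An algorithm may depend on $\mathcal G,p,\mu,L,R,\varepsilon$ and on a random seed. It runs for a fixed, arbitrarily large number of synchronous rounds. In each round, each node sends a binary word on each outgoing link. The word is any function of the node's cost function, the words it received earlier, and the seed.

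Words are self-delimiting: given the seed, the round and the history of the link, the possible words form a prefix-free set. Thus a link may be idle by prior agreement, but information cannot be encoded for free in waiting times.

**Problem P1.** For every input satisfying Assumption 2, with probability at least $2/3$, all nodes must output points within distance $\varepsilon R$ of $x^*$.

The *link cost* of an algorithm is the expected number of bits on a link, maximized over links and inputs. Its *total cost* is the expected number of bits on all links together, maximized over inputs.

## 4. Distributed Optimization with Multiscale Quantized Averaging

In this section $\kappa>1$. Fix a root $v_1$, a tree of shortest paths into it (the in-tree), and a tree of shortest paths out of it (the out-tree).

**Assumption 3.** Every node knows $D,\mu,L,R,\varepsilon$, its parent and children in both trees, and the sizes of its children's subtrees.

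This is all the knowledge of $\mathcal G$ that the algorithm uses. The cost of acquiring it does not depend on $p$ or $\varepsilon$ and is not counted. The algorithm needs only private randomness.

### 4.1 The Algorithm

Set
$$\gamma=1-\frac1{4\sqrt\kappa},\qquad r_k=\mu R\gamma^k,\qquad A=68\kappa^{3/2},\qquad T=\Big\lceil4\sqrt\kappa\,\ln\frac{20\sqrt\kappa}\varepsilon\Big\rceil .$$
Let $K$ be the least power of two with $K\ge\min\{T,\sqrt\kappa\log(2D)\}$, and put
$$\nu_k=\gcd(k,K),\qquad\eta_k=\frac{r_{k+\nu_k}}{4\nu_k},\qquad\zeta_k=\frac{A\,r_{k-\nu_k}}{\eta_k}=4A\nu_k\gamma^{-2\nu_k}.$$
In particular, $\nu_0=K$. Gradients and gradient estimates with index $-K$ are read as zero.

**Algorithm 1** (Multiscale Quantized Gradient Method)

*Initialization:* Every node sets $x^{[0]}=y^{[0]}=0$ and $a_i=0$.

*Iteration:* For $k=0,\dots,T-1$:

1. The root obtains an estimate $\hat g^{[k]}$. It uses Algorithm 1b if $K<T$ and $K$ divides $k$, and Algorithm 1a otherwise.
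2. With $\Delta=r_{k+1}/(2\sqrt p)$, the root sends $\lfloor\hat g^{[k]}/\Delta\rfloor$ down the out-tree.
3. Every node applies (3) with $g^{[k]}=q_\Delta(\hat g^{[k]})$.

*Output:* $x^{[T]}$.

**Algorithm 1a** (Sampled Averaging), with $\Delta=\eta_k/(2\sqrt p)$ and $s=\lceil4\zeta_k^2\rceil$

1. The root releases $s$ tokens into the out-tree. A node whose subtree has size $m$ treats each token independently. It keeps the token with probability $1/m$, and passes it to a child whose subtree has size $m'$ with probability $m'/m$. Only token counts are transmitted.
2. A node that keeps $s_i$ tokens forms the vector $s_i\big\lfloor\big(\nabla f_i(y^{[k]})-\nabla f_i(y^{[k-\nu_k]})\big)/\Delta\big\rfloor$.
3. These vectors are added along the in-tree. From their sum $z$, the root sets $\hat g^{[k]}=\hat g^{[k-\nu_k]}+\Delta z/s$.

**Algorithm 1b** (Full Averaging), with $\Delta=\eta_k/(D\sqrt p)$

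Let $n_i$ be the size of the subtree of $v_i$ in the in-tree. From the leaves to the root:

1. Node $v_i$ computes $a_i^+=\big(\nabla f_i(y^{[k]})+\sum_l n_la_l\big)/n_i$, using the updated values $a_l$ of its children.
2. If $v_i$ is not the root, it sends $z_i=\lfloor(a_i^+-a_i)/\Delta\rfloor$ to its parent, and both replace $a_i$ by $a_i+\Delta z_i$.
3. The root sets $\hat g^{[k]}=a_1^+$.

The intuition is as follows. The estimate made at step $k$ is used for $\nu_k$ steps, so for fixed $\kappa$ it needs $O(\nu_k)$ correct digits. Sampling provides these digits with $O(p\nu_k)$ bits, whatever the size of the network. Each of the $1+\log K$ values of $\nu_k$ therefore costs $O(pT)$ bits overall.

### 4.2 Convergence and Cost of Algorithm 1

**Lemma 1.** *Suppose that $\|y^{[i]}-x^*\|_{L^2}\le34\sqrt\kappa R\gamma^i$ for $0\le i\le k$. Then $\|g^{[k]}-\nabla F(y^{[k]})\|_{L^2}\le r_{k+1}$, and step $k$ puts $O\big(p[\log(2\kappa)+\nu_k/\sqrt\kappa]\big)$ expected bits on any link.*

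*Proof.* Let $\rho_k=L\|y^{[k]}-y^{[k-\nu_k]}\|$ for $k\ge1$, and $\rho_0=\mu R$. Every local gradient difference between steps $k-\nu_k$ and $k$ has norm at most $\rho_k$. By hypothesis, $\|\rho_k\|_{L^2}\le Ar_{k-\nu_k}=\zeta_k\eta_k$. Since $\log\nu_k\le\log\sqrt\kappa+\nu_k/\sqrt\kappa$, we also have
$$\log\zeta_k=O\big(\log(2\kappa)+\nu_k/\sqrt\kappa\big).\tag{6}$$

In Algorithm 1a, the tokens land on independent uniform nodes. Hence $\Delta z/s$ estimates the mean gradient difference with $L^2$ error at most $\Delta\sqrt p+\|\rho_k\|_{L^2}/\sqrt s\le\eta_k$. Every transmitted partial sum has $L^2$ norm at most $s\sqrt p(2\zeta_k+1)$, and token counts are at most $s$. The stated cost follows from (2) and (6).

In Algorithm 1b, averaging does not increase the largest error, and each hop adds at most $\eta_k/D$. Thus $a_i^+$ and the new $a_i$ are within $\eta_k$ of the mean gradient over the subtree of $v_i$. The vector being quantized therefore has norm at most $\eta_k+\rho_k+\eta_{k-K}$, where the last term is absent for $k=0$. This gives $\|z_i\|_{L^2}\le\sqrt p(3D\zeta_k+1)$. The routine is used only when $\log(2D)\le K/\sqrt\kappa=\nu_k/\sqrt\kappa$, so its cost is also as stated.

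Now follow the indices $k_0=k$, $k_{i+1}=k_i-\nu_{k_i}$ until a multiple of $K$ is reached. The numbers $\nu_{k_i}$ are distinct powers of two, and $k_i+\nu_{k_i}\ge k+1$. Therefore
$$\|\hat g^{[k]}-\nabla F(y^{[k]})\|_{L^2}\le\sum_i\eta_{k_i}\le r_{k+1}\sum_i\frac1{4\nu_{k_i}}\le\frac{r_{k+1}}2 .$$
The broadcast adds an error of at most $r_{k+1}/2$. It costs $O(p\log(2\kappa))$ bits, because $\|\hat g^{[k]}\|_{L^2}\le Ar_k$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, with $\kappa>1$ and $\varepsilon\le1/(2\kappa)$. Algorithm 1 solves P1 in $O(D\sqrt\kappa\,b)$ rounds, uses at most $2(n-1)$ links, and has link cost*
$$O\big(p\,b\,[\sqrt\kappa\log(2\kappa)+\Lambda(D,\varepsilon)]\big).$$

*Proof.* We verify the hypothesis of Lemma 1 by induction. It holds at $k=0$. If it holds before step $k$, then Lemma 1, (4) and $\gamma-\sigma\ge1/(4\sqrt\kappa)$ give
$$\|x^{[k]}-x^*\|_{L^2}\le R\gamma^k\Big(\sqrt{2\kappa}+\frac2{1-\sigma/\gamma}\Big)\le10\sqrt\kappa R\gamma^k .$$
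By (3) and $\gamma\ge3/4$, we get $\|y^{[k]}-x^*\|_{L^2}\le(20+40/3)\sqrt\kappa R\gamma^k$, which completes the induction. At $k=T$ the $L^2$ error is at most $\varepsilon R/2$, so the failure probability is at most $1/4$.

For the cost, note that $T=O(\sqrt\kappa\,b)$, $K\le2T$ and $\log K=O(\log(2\kappa)+\Lambda)$. Moreover, $\sum_{k<T}\nu_k\le K+T(1+\log K)$. Summing the costs in Lemma 1 gives the stated bound. Each step consists of at most three sweeps of depth at most $D$. ∎

**Remark 1.** If $\kappa=1$, then $x^*=-\nabla F(0)/\mu$, so P1 asks for a single average. One run of Algorithm 1a with $\eta_0=\varepsilon\mu R/4$ and $\zeta_0=4/\varepsilon$, followed by a broadcast, solves it with link cost $O(pb)$ on every strongly connected digraph.

## 5. A Matching Lower Bound

We now show that the factor $\Lambda$ is necessary. Apart from the symbols of Sections 1–3, the notation of this section is independent of Section 4.

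The idea is the following. A few influential parts of the ring must be consulted often, because their gradients are unpredictable at every scale. Many less influential parts must report ahead of the current precision, because their errors add up. Consequently, an observer who sees everything except two short arcs can predict digits of $x^*$ that an observer outside a long arc has yet to learn. We deduce that a long arc emits $\Omega(pb)$ more entropy than a short one. This gain occurs at $\Omega(\Lambda)$ successive arc lengths.

### 5.1 A Root-Finding Problem on a Ring

Throughout, $J$ is an integer exceeding a sufficiently large absolute constant. For $1\le j\le J+1$, put
$$d_j=2^{11(J+j)},\quad \ell_j=128d_j,\quad M_j=2^{d_j},\quad B=d_{J+1},\quad N=2^B,\quad N_j=N/M_j .$$
For $j\le J$, the number $\ell_j=d_{j+1}/16$ divides $B$ and is at most $B/16$.

Consider a bidirectional ring of *sites* $v\in\mathbb Z_N$. Site $v$ has *level* $j\in\{1,\dots,J\}$ if $v\equiv j\pmod{N_j}$. There are $M_j$ such sites. Reduction modulo $N_J$ shows that the levels are disjoint and exclude site $0$.

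Give site $0$ the weight $w_0=1$, each site of level $j$ the weight $M_j^{-2}$, and every other site the weight $1/N$. Then $w_v\ge1/N$ and $\sum_vw_v\le3$.

A *$j$-cell of depth $r$*, for $1\le r\le B/\ell_j$, is an interval $[a2^{-r\ell_j},(a+1)2^{-r\ell_j})\subseteq[0,1)$ with $a$ an integer. It is *inner* if $r<B/\ell_j$, in which case it has $2^{\ell_j}$ children. Its *ancestors* are the $j$-cells that strictly contain it.

A *scalar instance* consists of the following independent data.

- Site $0$ holds $t$, uniform on $2^{-B}\mathbb Z\cap[0,1)$.
- Each site $v$ of level $j$ holds a table with one uniform entry $\xi_v(c)\in\{0,\dots,2^{\ell_j}-1\}$ for every inner $j$-cell $c$.

A table defines the function
$$u_v(x)=M_j^{-3}\,2^{-\ell_j}\sum_c\xi_v(c)\operatorname{dist}(x,\mathbb R\setminus c).\tag{7}$$
For sites without a table, $u_v=0$. Each $u_v$ vanishes outside $(0,1)$ and is $\delta w_v$-Lipschitz, where $\delta=B/M_1$ tends to zero as $J$ grows. Hence
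$$\Phi(x)=x-\sum_vu_v(x)$$
has slopes in $[1/2,3/2]$. The *root* of the instance is $X=\Phi^{-1}(t)\in[0,1)$. Since $t$ is uniform, every interval $c$ with $|c|\ge2^{-B}$ satisfies
$$\Pr(X\in c\mid\text{all tables})\le3|c|.\tag{8}$$

Give the sites $P$ independent instances, with roots $X_1,\dots,X_P$. Call a deterministic protocol *correct* if the output $(\hat X_k)$ of every site satisfies
$$\frac1P\sum_k\Pr(\hat X_k\ne X_k)\le0.02 .$$
Fix a correct protocol. Let $\Gamma_v$ be the sum of the entropies of the histories of the two links leaving $v$, and let
$$S=\sum_vw_v\Gamma_v .$$
We will prove that $S\ge JPB/4$. By splitting each round in two, we may assume that clockwise links are used in odd rounds and counterclockwise links in even rounds.

### 5.2 The Entropy Leaving an Arc

For a set $A$ of sites, let $Z_A$ denote its inputs. Let $\partial_sA$ denote the words entering or leaving $A$ before round $s$. Note that $Z_{A^c}$ and the words leaving $A$ before round $s$ determine all words sent by sites outside $A$ through round $s$.

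The next lemma is the usual rectangle property (Kushilevitz and Nisan, 1997).

**Lemma 2.** *Let $A_1,\dots,A_m$ be disjoint sets of sites. Condition on the inputs outside their union and on all $\partial_sA_a$. Then the $Z_{A_a}$ are independent, and each has the same law as when conditioned on $\partial_sA_a$ alone.*

*Proof.* By induction on rounds, given boundary histories occur exactly when every part, fed its recorded incoming words, produces its recorded outgoing words. For $A_a$, this is a constraint on $Z_{A_a}$ alone, specified by $\partial_sA_a$. The inputs are initially independent, so the claim follows. ∎

For an arc $A$, define
$$E^+(A)=\sum_{s\text{ odd}}H(\text{word leaving }A\text{ in round }s\mid\partial_sA).$$
Define $E^-(A)$ in the same way with even rounds, and put $E=E^++E^-$. Lemma 2 and the chain rule give
$$E(A)=H(\text{all words leaving }A\mid Z_{A^c}).\tag{9}$$
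Let $\bar E_j$ be the mean of $E$ over the $N$ arcs of length $N_j$. Each link leaves exactly one of these arcs, so
$$0\le\bar E_j\le\frac1N\sum_v\Gamma_v\le S.\tag{10}$$

Until the end of Section 5.4, fix $j\le J$ and write $d,\ell,M$ for $d_j,\ell_j,M_j$. A *cell* now means a $j$-cell in one of the $P$ instances. A cell of instance $k$ is *true* if it contains $X_k$.

Let $\mathcal A$ be the set of pairs $\alpha=(k,r)$ with $k\le P$ and $1\le r<B/\ell$. For such a pair, let $c_\alpha$ be the true cell of depth $r$ in instance $k$, and let $V_\alpha$ be its true child. Then
$$\ell|\mathcal A|=P(B-\ell)\ge\tfrac{15}{16}PB.\tag{11}$$

### 5.3 Marked Cells

Fix a site $h$ of level $j$. Write $\xi$ for its $P$ tables and $Z'$ for the inputs of all other sites.

A cell $c=[c^-,c^+)$ is true exactly when $\Phi(c^-)\le t<\Phi(c^+)$. In (7), only ancestors of $c$ contribute to $u_h(c^\pm)$. Therefore:

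> (∗) Whether $c$ is true is determined by $Z'$ and the entries of $\xi$ at the ancestors of $c$.

We mark a cell when $h$ first has some reason to believe that it is true. To make this precise, we build a *record* alongside the protocol. The record is a device of the proof and is not transmitted.

In round $s$, divide $[0,1)$ into intervals whose lengths are the probabilities, given the current record, of the possible words entering $h$. Use a fresh independent random variable $\omega_s$ to choose a uniform point in the interval of the actual word. Append the binary digits of this point to the record, one at a time, until they determine the interval. This takes finitely many digits almost surely. Then append the word that $h$ sends in round $s$.

Let
$$\pi(c)=\Pr(c\text{ is true}\mid\xi,\text{ current record}),\qquad\theta=2^{1-\ell}.$$
At the start of round 1 and after every digit, inspect the unmarked inner cells in a fixed order of increasing depth. Whenever $\pi(c)\ge\theta$, *mark* $c$ and append $\xi(c)$ to the record. For a marked cell, let $\mathcal R_c$ be the record just before $\xi(c)$ is appended.

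Let $\operatorname{def}(c)\ge0$ be $\ell$ minus the entropy of $\xi(c)$ conditioned on the observed value of $\mathcal R_c$. It measures how much was known about the entry at the time of marking.

**Lemma 3.** *The record determines which cell is marked next, and ancestors are marked before their descendants. Given the record, $\xi$ is independent of $(Z',\omega)$. Moreover:*

*(a) For each $(k,r)\in\mathcal A$, the expected number of marked cells of depth $r$ in instance $k$ is at most $1/\theta$.*

*(b) $\sum_\alpha\Pr(c_\alpha\text{ is marked})\ge(0.98-\theta)|\mathcal A|$.*

*(c) $\sum_c\mathbb E\big[\mathbf 1\{c\text{ is marked and true}\}\operatorname{def}(c)\big]\le2\theta\,\Gamma_h$.*

*Proof.* Given the preceding record, each appended item is a function either of $\xi$ or of $(Z',\omega)$. These two variables therefore remain conditionally independent, and $\xi$ is uniform on the tables consistent with the record.

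If an ancestor of $c$ is unmarked when $c$ is inspected, then $\pi(c)<\theta$. Otherwise, (∗) and conditional independence show that $\pi(c)=\Pr(c\text{ is true}\mid\text{record})$. This proves the first assertions.

Items determined by $\xi$ and the record do not change $\pi$. Each digit is a fair coin given $\xi$ and the preceding record, so it can at most double $\pi$. Initially $\pi(c)\le3\cdot2^{-\ell}\le2\theta$ by (8). Hence every marked cell satisfies
$$\theta\le\Pr(c\text{ is true}\mid\mathcal R_c)\le2\theta.\tag{12}$$

(a) This follows from the left inequality of (12), since exactly one cell of each depth and instance is true.

(b) The output of $h$ is determined by $\xi$ and the final record, and unmarked inner cells end with $\pi<\theta$. Thus the depth-$r$ cell containing $\hat X_k$ is both true and unmarked with probability at most $\theta$. It follows that $\Pr(c_\alpha\text{ is unmarked})\le\Pr(\hat X_k\ne X_k)+\theta$. Now sum over $\alpha$.

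(c) Multiply the conditional probabilities, each given the preceding record, of all words sent by $h$ and all appended entries. The product telescopes to the fraction of tables consistent with the final record. This fraction is at most $2^{-\ell\cdot\#\{\text{marked cells}\}}$.

Take negative logarithms and expectations. The words contribute at most $\Gamma_h$, because the record includes the earlier words of $h$. We obtain
$$\sum_c\mathbb E\big[\mathbf 1\{c\text{ is marked}\}\operatorname{def}(c)\big]\le\Gamma_h .$$
Since $\operatorname{def}(c)$ is determined by $\mathcal R_c$, the right inequality of (12) gives (c). ∎

The next lemma says that, without access to $\xi$, the true child is unpredictable at the time of marking.

**Lemma 4.** *For each marked cell $c$, let $Q_c$ be a probability mass function on its children that is determined by $(Z',\mathcal R_c)$. Then*
$$\sum_\alpha\mathbb E\Big[\mathbf 1\{c_\alpha\text{ is marked}\}\log\frac1{Q_{c_\alpha}(V_\alpha)}\Big]\ge0.93\,\ell|\mathcal A|-2\theta\,\Gamma_h .$$

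*Proof.* By (∗), the pair $(Z',\mathcal R_c)$ determines whether a marked cell $c$ is true. Condition on a value for which it is, and let $V$ be the true child. Under this conditioning, Gibbs' inequality and Lemma 3 give
$$\mathbb E\log\frac1{Q_c(V)}\ge H(V)\ge\ell-\operatorname{def}(c)-H(\xi(c)\mid V).$$

Let $y$ be the left endpoint of $V$. Then $|\Phi(y)-t|\le\frac32 2^{-\ell}|c|$. Only $c$ and its ancestors contribute to $u_h(y)$. Given $V$, the only unknown term of $\Phi(y)$ is therefore
$$M^{-3}2^{-\ell}\,\xi(c)\operatorname{dist}(y,\mathbb R\setminus c).$$
If $\operatorname{dist}(y,\mathbb R\setminus c)\ge|c|/M$, at most $3M^4+1$ values of $\xi(c)$ remain possible. Otherwise the root is within $2|c|/M$ of an endpoint of $c$.

For each $\alpha$, the second case has unconditional probability at most $12/M$, by (8). The terms $H(\xi(c)\mid V)$ thus contribute at most $4d+2+12\ell/M\le5d$ per $\alpha$ in expectation. Sum over cells, apply Lemma 3(b) and (c), and use $5d<0.04\ell$. ∎

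### 5.4 The Gain at One Scale

An arc $W$ of length $N_j$ contains exactly one site $h$ of level $j$, and we use the marks of that site. Let $U^-$ and $U^+$ be the first and last $N_{j+1}$ sites of $W$ in clockwise order. Put $U=U^-\cup U^+$, and let
$$\mathcal F_s=(Z_{U^c},\ \omega,\ \partial_sU).$$

Call $W$ *good* if no site of $U$ has its residue modulo $N_j$ in $\{0,\dots,j+1\}$. Then $U$ excludes site $0$, all sites of level at most $j$, and both neighbors of $h$. In particular, $\mathcal F_s$ determines all marks through round $s$.

For each $i>j$, the set $U$ has $2M_i/M_{j+1}$ sites of level $i$. Hence, for a good arc,
$$\sum_{v\in U}u_v\ \text{ is }2^{-16\ell}\text{-Lipschitz in each instance.}\tag{13}$$

A *family* consists of the $m=N_j/N_{j+1}\ge2^{15\ell}$ arcs of length $N_j$ that contain a given $h$ and whose first sites lie in a given class modulo $N_{j+1}$. Within a family, the sets $U^-$ cover each residue modulo $N_j$ once, and so do the sets $U^+$. Thus at most $2(j+2)\le m/3$ arcs are not good.

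In a good arc, $U^-$ precedes $h$ and $U^+$ follows it. Since $2N_j\le N$, the sets $U$ of the good arcs of a family are pairwise disjoint.

In contrast to Lemma 4, an observer who knows $\mathcal F_s$ can usually predict the true child.

**Lemma 5.** *For each good arc and each cell marked in round $s$, one can determine from $\mathcal F_s$ a list of at most three children with the following property. For every $\alpha$, the probability that $c_\alpha$ is marked and its list misses $V_\alpha$, averaged over the good arcs of a family, is at most $2^{-\ell}$.*

*Proof.* Let $U_1,\dots,U_{m'}$ be the sets $U$ of the good arcs, so $m'\ge2m/3$. Let $\mathcal C_s$ consist of $\omega$, the inputs outside $\bigcup_aU_a$, and all $\partial_sU_a$. It determines the marks through round $s$.

Condition on $\mathcal C_s$, and let $c$ be marked in round $s$. Its children have length $e=2^{-\ell}|c|$. In the instance of $c$, put
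$$G_a=\sum_{v\in U_a}u_v(c^-).$$
By Lemma 2, the $G_a$ are independent, and the law of $G_a$ is determined by $\partial_sU_a$. Choose a closed interval $I_a$ of length $e/2$ with the largest probability under this law. Denote that probability by $1-q_a$ and the midpoint by $g_a$.

The observer of arc $a$ solves the equation
$$X'-\sum_{v\notin U_a}u_v(X')=t+g_a$$
and lists the children of $c$ that meet $[X'-e,X'+e]$. There are at most three.

Suppose that $c$ is true and $G_a\in I_a$. By (13), the root $X$ satisfies
$$\Big|\sum_{v\in U_a}u_v(X)-g_a\Big|\le\frac e4+2^{-16\ell}|c|\le\frac e2 .$$
The left side of the observer's equation has slope at least $1/2$. Hence $|X-X'|\le e$, and the list contains the true child. The conditional probability that $c$ is true and the list fails, averaged over $a$, is therefore at most $\bar q=\frac1{m'}\sum_aq_a$.

On the other hand, if $c$ is true then $t-\frac32|c|\le\Phi(c^-)\le t$. This confines $\sum_aG_a$ to an interval of length $\frac32|c|$ determined by $\mathcal C_s$. By (5),
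$$\Pr(c\text{ is true}\mid\mathcal C_s)\le C2^\ell/\sqrt{m'\bar q}.$$
The averaged failure probability is thus at most
$$\min\big\{\bar q,\ C2^\ell/\sqrt{m'\bar q}\big\}\le\big(C^24^\ell/m'\big)^{1/3}\le2^{-2\ell}.$$
Sum over rounds and marked cells, and apply Lemma 3(a). ∎

**Lemma 6.** *We have $\bar E_j\ge\bar E_{j+1}+PB/2-S/M_j$.*

*Proof.* Fix an arc $W$ of length $N_j$. Let $Y_s$ be the word leaving $W$ in round $s$, and write $Y=(Y_s)_s$ and $Z=Z_{W^c}$. The word $Y_s$ leaves $U^+$ in odd rounds and $U^-$ in even rounds. By Lemma 2,
$$\sum_sH(Y_s\mid\mathcal F_s)=E^-(U^-)+E^+(U^+).\tag{14}$$
Since $\mathcal F_s$ determines $Z$ and $Y_1,\dots,Y_{s-1}$, equations (9) and (14) show that
$$\operatorname{gain}(W):=E(W)-E^-(U^-)-E^+(U^+)\ge0 .$$

Now let $W$ be good. Let $\bar X$ be the vector of the $P$ true cells of length $2^{-B}$. The pair $(Y,Z)$ determines the output of any site outside $W$. By (9) and Fano's inequality,
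$$H(Y,\bar X\mid Z)\le E(W)+P(1+0.02B).\tag{15}$$

We bound the left side from below by disclosing $(Y,\bar X)$ in the following order.

1. Disclose the true cells of depth one.
2. For $s=1,2,\dots$, disclose the children $V_\alpha$ of the true cells marked in round $s$, in the order of marking. Then disclose $Y_s$.
3. Disclose the remainder of $\bar X$.

For a given outcome, each disclosure specifies an event about $(Y,\bar X)$. The probability of the observed $(Y,\bar X)$ given $Z$ is the product of the probabilities of these events, each conditioned on $Z$ and on the preceding events. This identity holds outcome by outcome, although the order is random. We do not condition on the order itself.

Take negative logarithms and expectations, and discard the nonnegative terms from steps 1 and 3. Two kinds of terms remain.

*Terms for the children.* When the true child of $c$ is disclosed, its factor is $Q_c(V_\alpha)$, where $Q_c$ is determined by $Z$, the earlier words of $Y$, and the cells already disclosed. All of these are determined by $(Z',\mathcal R_c)$. For the words, this holds because the record contains the earlier words of $h$. For the cells, it follows from (∗). By Lemma 4, these terms sum to at least $0.93\,\ell|\mathcal A|-2\theta\Gamma_h$.

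*Terms for the words.* Let $\mathcal B_s$ be the vector of the deepest cells disclosed before $Y_s$, and let $\mathcal B_0$ be the vector from step 1. The factor for $Y_s$ comes from a probability mass function determined by $(\mathcal F_s,\mathcal B_s)$. By Gibbs' inequality, its term is at least
$$H(Y_s\mid\mathcal F_s)-I(Y_s;\mathcal B_s\mid\mathcal F_s).$$
Since $\mathcal F_{s+1}$ determines $(\mathcal F_s,Y_s)$,
$$\begin{aligned}I(Y_s;\mathcal B_s\mid\mathcal F_s)&\le H(\mathcal B_s\mid\mathcal F_s)-H(\mathcal B_s\mid\mathcal F_{s+1})\\&\le H(\mathcal B_s\mid\mathcal B_{s-1},\mathcal F_s)+H(\mathcal B_{s-1}\mid\mathcal F_s)-H(\mathcal B_s\mid\mathcal F_{s+1}).\end{aligned}$$
Summed over $s$, the last two terms telescope to at most $H(\mathcal B_0)\le P\ell$.

To bound the first term, we describe $\mathcal B_s$ to someone who knows $(\mathcal B_{s-1},\mathcal F_s)$. Go through the cells marked in round $s$. Such a cell is true exactly when it is the deepest cell disclosed so far in its instance. For each true one, two bits name the true child in the list of Lemma 5 or report a miss, and $\ell$ further bits follow a miss. On average over the good arcs of a family, this gives
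$$\sum_sH(\mathcal B_s\mid\mathcal B_{s-1},\mathcal F_s)\le(2+\ell2^{-\ell})|\mathcal A|\le3|\mathcal A| .$$

Combine both kinds of terms with (14) and (15). The mean gain over the good arcs of a family is at least
$$(0.93\ell-3)|\mathcal A|-P\ell-P(1+0.02B)-2\theta\Gamma_h .$$
By (11) and $\ell\le B/16$, this is at least
$$\big(0.92\cdot\tfrac{15}{16}-\tfrac1{16}-0.03\big)PB-2\theta\Gamma_h\ \ge\ \tfrac34PB-2\theta\Gamma_h .$$
At least two thirds of the family is good, and all gains are nonnegative. The mean gain over the whole family is therefore at least $PB/2-2\theta\Gamma_h$.

Finally, average over all families. Each of $U^-$ and $U^+$ runs once through all arcs of length $N_{j+1}$, so the mean gain is $\bar E_j-\bar E_{j+1}$. The mean of $\Gamma_h$ over the $M$ sites of level $j$ is at most $MS$, because each has weight $M^{-2}$. Since $2\theta M\le1/M$, the lemma follows. ∎

Sum Lemma 6 over $j=1,\dots,J$, and use (10) and $\sum_j1/M_j\le1$. Every correct protocol therefore satisfies
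$$S\ge JPB/4.\tag{16}$$

### 5.5 From Root Finding to Problem P1

To cover accuracies far below $1/n$, we place several scalar instances in one coordinate. Let $\lambda=2^{-4B-3}$.

**Lemma 7.** *Consider $q$ scalar instances, indexed by $i=0,\dots,q-1$, and put $\bar t=\sum_i\lambda^it^{(i)}\in[0,1)$. From its own data, each site can form a $2\delta w_v$-Lipschitz function $\bar u_v$, vanishing outside $(0,1)$, such that*
$$x-\sum_v\bar u_v(x)=\bar t$$
*has the unique solution $\sum_i\lambda^iX^{(i)}\in[0,1)$. Any number at distance less than $\lambda^q/2$ from this solution determines all the roots $X^{(i)}$.*

*Proof.* In a scalar instance, $\Phi$ is affine between consecutive points of $2^{-B}\mathbb Z$. Its slopes lie in $2^{-B}\mathbb Z\cap[1/2,3/2]$, and its values at these points lie in $2^{-2B}\mathbb Z$. Hence the root belongs to the set $\mathcal X$ of fractions in $[0,1)$ with denominator at most $2^{2B+1}$. Distinct points of $\mathcal X\cup\{1\}$ are at least $2\lambda$ apart.

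Let $\Psi$ be the continuous function that equals $a$ on $[a,a+\lambda]$ for each $a\in\mathcal X$, is the identity outside $(0,1)$, and is affine on the remaining gaps. It is 2-Lipschitz. Let $\bar u_v'$ be constructed inductively from instances $1,\dots,q-1$, with $\bar u'_v=0$ if $q=1$. Define
$$\bar u_v(x)=u_v^{(0)}(\Psi(x))+\lambda\sum_{a\in\mathcal X}\bar u_v'\Big(\frac{x-a}\lambda\Big).$$
On each interval $[a,a+\lambda]$ and on each gap, at most one term varies. This gives the Lipschitz bound, and hence uniqueness of the solution.

Let $X'\in[0,1)$ and $\bar t'$ be the solution and the right side for the remaining instances (both zero if $q=1$). At $x=X^{(0)}+\lambda X'$, the left side of the equation equals $t^{(0)}+\lambda\bar t'=\bar t$, as required.

Finally, two sequences of roots that first differ at index $i$ give solutions at least $2\lambda^{i+1}-\lambda^{i+1}\ge\lambda^q$ apart. ∎

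**Theorem 2.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For all $n\ge3$, $p\ge1$ and $\varepsilon\le1/16$, every algorithm that solves P1 on the bidirectional ring of $n$ nodes has total cost at least*
$$c_\kappa\,n\,p\,\log(1/\varepsilon)\,\Lambda(n,\varepsilon).$$
*The same holds on the directed ring and on the bidirectional path.*

*Proof.* The last two graphs are spanning subgraphs of the first, so it suffices to treat the first.

*Bounded $\Lambda$.* Let $\lfloor n/2\rfloor$ nodes hold $\frac\mu2\|x\|^2$ and the others $\frac\mu2\|x-a\|^2$, with $\|a\|\le R$. Then $x^*$ can be any point of the ball of radius $R/2$. Choose it uniformly from a set of at least $(4\varepsilon)^{-p}$ points at mutual distances above $2\varepsilon R$. By Fano's inequality, each node of the first kind receives at least $\frac23p(b-2)-1\ge pb/12$ bits in expectation. This proves the theorem when $\min\{b,\log n\}$ is bounded in terms of $\kappa$. From now on we assume that this minimum is sufficiently large.

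*The inputs.* Take the largest $J$ with $B\le\min\{b,\log n\}/20$. Put $q=\lfloor b/(10B)\rfloor$ and $P=pq$. Then
$$J=\Omega(\Lambda(n,\varepsilon)),\qquad PB\ge pb/20,\qquad\lambda^q\ge\sqrt\varepsilon,\qquad n\ge90N .$$
The rescaling $f(x)\mapsto a^2f(x/a)$ preserves $\mu$ and $L$, so we may assume $R=10\sqrt{\kappa p}$.

For each site $v$, in cyclic order, reserve three consecutive runs of $m_v=\lfloor nw_v/9\rfloor\ge nw_v/10$ nodes. They fit on the ring because $\sum_vw_v\le3$. Apply Lemma 7 to $q$ independent instances in each coordinate $k\le p$. Define separable cost functions by
$$\frac{\partial_kf_i(x)}{\sqrt{\mu L}}=\begin{cases}x_k-(n/m_0)\,\bar t_k&\text{in the middle run of site }0,\\x_k-(n/m_v)\,\bar u_{v,k}(x_k)&\text{in the middle run of a site }v\ne0,\\x_k&\text{at all other nodes.}\end{cases}$$
The right sides have slopes in $[1-20\delta,1+20\delta]$, and $\|\nabla f_i(0)\|\le10\sqrt{\mu Lp}=\mu R$. Assumption 2 therefore holds once $20\delta\le1-\kappa^{-1/2}$. The coordinates of $x^*$ are the solutions in Lemma 7.

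*A deterministic algorithm.* Repeat the given algorithm a constant number of times. Let each node output one of its estimates that is within $2\varepsilon R$ of a majority of them. With probability at least $0.999$, all outputs are then within $3\varepsilon R$ of $x^*$.

By Markov's inequality, we can fix the seed so that two conditions hold on our random input. First, the failure probability is at most $0.01$. Second, the expected total number of bits, which we call $\Sigma$, is at most a constant times the original total cost.

On success, the fraction of coordinates in which a given node errs by $\lambda^q/2$ or more is at most $3600\kappa\varepsilon^2\lambda^{-2q}\le3600\kappa\varepsilon\le0.01$. By Lemma 7, each node recovers all but an expected fraction $0.02$ of the $P$ roots.

*Cutting the ring.* At least $m_v+m_{v+1}$ pairs of opposite links lie between the middle runs of sites $v$ and $v+1$. Cut at the pair with the least expected traffic, and call this traffic $\tau_v$. Let each site simulate the resulting arc around its middle run.

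This is a correct protocol on the ring of sites. Words are self-delimiting, so $\Gamma_v\le\tau_{v-1}+\tau_v$. Therefore
$$S\le\sum_v(w_v+w_{v+1})\tau_v\le\frac{10}n\sum_v(m_v+m_{v+1})\tau_v\le\frac{10\,\Sigma}n .$$
By (16), $\Sigma\ge nJPB/40\ge nJpb/800$, which proves the theorem. ∎

**Corollary 1.** *Fix $\kappa>1$. For all $p\ge1$, $D\ge1$ and $\varepsilon\le1/16$, the optimal link cost of P1, in the worst case over strongly connected digraphs of diameter at most $D$, is*
$$\Theta\big(p\log(1/\varepsilon)\,\Lambda(D,\varepsilon)\big).$$
*On rings and paths of $n\ge3$ nodes, the optimal total cost is $\Theta\big(np\log(1/\varepsilon)\,\Lambda(n,\varepsilon)\big)$. The constants depend only on $\kappa$.*

*Proof.* For the upper bounds, apply Theorem 1 with accuracy $\varepsilon/\kappa$. For the lower bounds, apply Theorem 2. The bidirectional ring with $n=2D+1$ nodes has diameter $D$ and $2n$ links. ∎

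**Remark 2.** The proof of Theorem 2 uses only the entropies of the link histories. It therefore also covers event-triggered schemes, provided that the information in their transmission times is counted. The constants in the proof are large, and the result concerns the order of growth.

## 6. Conclusions and Future Directions

We determined, for every fixed condition number above one, the worst-case number of bits per link needed for distributed optimization over a known digraph. Each binary digit of accuracy costs order $\log\log\min\{D,1/\varepsilon\}$ bits per coordinate. A gradient method with finite-time quantized averaging attains this cost when the precision of its averages follows a dyadic schedule, and no algorithm improves on it on a ring.

Two questions remain outside these results. One is the optimal joint dependence on $D$ and $\kappa$. The other is to identify the individual graphs on which the factor $\Lambda$ can be avoided.

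## References

Alistarh, D. and Korhonen, J.H. (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*. arXiv:2010.08222.

Asi, H., Feldman, V., Koren, T., and Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.

Braverman, M., Garg, S., and Woodruff, D.P. (2020). The coin problem with applications to data streams. *FOCS*.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21.

Kovalev, D., Koloskova, A., Jaggi, M., Richtárik, P., and Stich, S.U. (2021). A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*. arXiv:2011.01697.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Transactions on Signal Processing*, 68. arXiv:1902.11163.

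Michelusi, N., Scutari, G., and Lee, C.-S. (2022). Finite-bit quantization for distributed algorithms with linear convergence. *IEEE Transactions on Information Theory*, 68. arXiv:2107.11304.

Nguyen, L.M., Liu, J., Scheinberg, K., and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Rikos, A.I., Jiang, W., Charalambous, T., and Johansson, K.H. (2023). Distributed optimization with gradient descent and quantized communication. *IFAC-PapersOnLine*, 56(2), 5900–5906. arXiv:2211.10855.

Rikos, A.I., Jiang, W., Charalambous, T., and Johansson, K.H. (2024). Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement. arXiv:2409.05418.

Rogozin, B.A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications*, 6.

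Schmidt, M., Le Roux, N., and Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*. arXiv:1109.2415.

Tsitsiklis, J.N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity*, 3.

Wu, R., Du, X., Doostmohammadian, M., Johansson, K.H., and Rikos, A.I. (2026). Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version. arXiv:2604.16906.

Yang, Y., Grover, P., and Kar, S. (2017). Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. *IEEE Transactions on Information Theory*, 63. arXiv:1601.06224.
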